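\documentclass[12pt]{article}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[british]{babel}
\usepackage{appendix}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1.}}
\newcommand{\bftheta}{\boldsymbol{\theta}}
\newcommand{\bfdelta}{\boldsymbol{\delta}}
\def\bfa{\mathbf{a}}\def\bfd{\mathbf{d}}\def\bfe{\mathbf{e}}\def\bff{\mathbf{f}}
\def\bfu{\mathbf{u}}\def\bfv{\mathbf{v}}\def\bfx{\mathbf{x}}\def\bfy{\mathbf{y}}
\def\bfz{\mathbf{z}}\def\bfB{\mathbf{B}}\def\bfI{\mathbf{I}}\def\bfJ{\mathbf{J}}
\def\bfP{\mathbf{P}}\def\bfQ{\mathbf{Q}}\def\bfU{\mathbf{U}}\def\bfV{\mathbf{V}}
\def\bfY{\mathbf{Y}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
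\DeclareMathOperator{\re}{Re}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}

\title{A sharp threshold for path dependence in\\ latent space dynamic network actor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent space dynamic network actor models describe how often actors send events by activity effects, and whom they select by latent positions. The two decisions can be estimated separately, but they feed into each other as events accumulate. We ask whether the positions and the activity effects determine who sends and who receives in the long run. Results on urn models suggest that they do whenever the in-degree parameter $\xi$ and the reciprocity parameter $\zeta$ both lie in $(0,1)$. We show that the exact condition is $(1+\xi)(1+\zeta)\le2$. When it holds, the shares of the events have exactly one possible limit, whatever the positions. When it fails, one latent dimension can produce exponentially many possible limits, and with four dimensions the shares can fail to converge with probability one. If the positions express latent popularity alone, the exact condition becomes $\zeta(1+\xi)\le1$. Below the threshold we also find the largest factors by which the feedback can amplify a position-rate link.
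\end{abstract}

\keywords{dynamic network actor models; latent space models; path dependence; reciprocity; reinforced processes}

\section{Introduction}
\label{sec:intro}

Dynamic network actor models (DyNAMs) \citep{sta:blo17} generate relational events \citep{but08} through a rate sub-process, which selects the sender, and a choice sub-process, which selects the receiver. \citet{cai:gol26} add latent positions to the choice sub-process and relate them to the activity effects by a position-rate link. In their specification the rate of an actor grows as a power $\xi$ of the number of events it has received, and its odds of selecting a partner grow as a power $\zeta$ of the number received from that partner. The likelihood factorises, but the process does not: choices change the rates, and rates change the counts on which later choices depend. We ask whether, in spite of this feedback, the positions and the activity effects determine who sends and who receives in the long run.

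Earlier work on reinforcement suggests that they do when the exponents are below one. In the graph-based urns of \citet{ben:ben:che:lim15}, any exponent below one gives a non-random limit on every finite connected graph; see \citet{cou:hir21} and \citet{qin26} for weak edge reinforcement on countable networks. \citet{cos:jor22} find random limits and cycling in urns with interacting types, but at exponents above one. These models have a single exponent, and the rates at which the urns are sampled do not depend on the past. The same is true of proportional response \citep{wu:zha07}, a deterministic counterpart of linear reciprocation. The work closest to our equilibrium equations is that of \citet{all:ark:li24} on spatial economies, which we discuss in Section~\ref{sec:interpretation}.

We obtain three results, in the setting of Section~\ref{sec:model}. Section~\ref{sec:threshold} shows that the answer changes on the curve $(1+\xi)(1+\zeta)=2$, which for equal exponents is reached at $\sqrt2-1\approx0.41$. Up to this curve there is always exactly one possible limit, and everywhere beyond it there can be very many, or none. Section~\ref{sec:popularity} gives the corresponding curve for positions that express popularity alone. Section~\ref{sec:link} gives sharp bounds on the long-run effect of the link. Section~\ref{sec:discussion} discusses what remains open, and the appendices contain the proofs.

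\section{The model}
\label{sec:model}

\subsection{A latent space DyNAM with position-rate link}

There are $n\ge3$ actors. Actor $i$ has an activity effect $a_i$, a sender position $\bfu_i\in\RR^D$ and a receiver position $\bfv_i\in\RR^D$. Let $N_{ij}$ be the number of events sent so far from $i$ to $j\ne i$, initially zero, and let a dot denote summation over an index. With the statistics used by \citet{cai:gol26}, the intensity of actor $i$ and the probability that it selects $j$ are
\[
\lambda_i=e^{a_i}(1+N_{\cdot i})^\xi,\qquad
p_{ij}=\frac{e^{\theta_{ij}}(1+N_{ji})^\zeta}{\sum_{k\ne i}e^{\theta_{ik}}(1+N_{ki})^\zeta},\qquad
\theta_{ij}=\bfu_i^\top\bfv_j .
\]
Adding a constant to a row of $\bftheta$ does not change the process, and we use this freedom when convenient. The link is $a_i=\mu_a+g_\pi(\tilde\pi_i)+g_\rho(\tilde\rho_i)+\varepsilon_i$, with Normal residuals. Its arguments are the centred versions of the latent popularity $\pi_i=\bar\bfu^\top(\bfv_i-\bar\bfv)$ and the excess self-affinity $\rho_i=(\bfu_i-\bar\bfu)^\top(\bfv_i-\bar\bfv)$. We study the process given $(\bfa,\bfU,\bfV)$. Throughout, we assume $0<\xi<1$ and $0<\zeta<1$, and write
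\[
\Delta=2-(1+\xi)(1+\zeta)=(1-\xi\zeta)-(\xi+\zeta).
\]

\subsection{Long-run patterns}

After $M$ events, the \emph{shares} are $x_{ij}(M)=N_{ij}/M$. The sums $x_{i\cdot}$ and $x_{\cdot i}$ are the sending and receiving shares of actor $i$. A \emph{long-run pattern} is a fixed array $\bfx$ such that $\bfx(M)\to\bfx$ with positive probability. If there are two of them, the process is path dependent: identical groups of actors can settle on different patterns by chance.

\subsection{The equilibrium equations}

For an array $\bfy=(y_{ij})_{i\ne j}$ with positive entries and total $|\bfy|$, define
\[
F_{ij}(\bfy)=e^{a_i}y_{\cdot i}^\xi\,\frac{e^{\theta_{ij}}y_{ji}^\zeta}{\sum_{k\ne i}e^{\theta_{ik}}y_{ki}^\zeta},
\qquad H(\bfy)=\frac{F(\bfy)}{|F(\bfy)|}.
\]
An \emph{equilibrium} is a positive array with $H(\bfx)=\bfx$. Every long-run pattern is an equilibrium, and the equilibria are described by one number $z_i$ for each actor (Appendix~\ref{app:equilibria}). They are the normalised versions of the arrays
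\begin{equation}
\label{eq:y}
y_{ij}=\exp(c_{ij}+z_i+\zeta z_j),\qquad c_{ij}=\frac{\theta_{ij}+\zeta\theta_{ji}}{1-\zeta^2},
\end{equation}
for which $\bfz$ solves $G(\bfz)=\bfa$, where
\begin{equation}
\label{eq:G}
G_i(\bfz)=(1-\xi\zeta)z_i+\log\sum_{j\ne i}e^{c_{ij}+\zeta z_j}-\xi\log\sum_{j\ne i}e^{c_{ji}+z_j}.
\end{equation}
At any $\bfz$, the stochastic matrices with zero diagonal and entries $P_{ij}=y_{ij}/y_{i\cdot}$ and $Q_{ij}=y_{ji}/y_{\cdot i}$ record to whom each actor sends and from whom it receives. The derivative of $G$ is $(1-\xi\zeta)\bfI-\bfB$, where $\bfB=\xi\bfQ-\zeta\bfP$.

\section{The threshold}
\label{sec:threshold}

\subsection{Up to the threshold}

\begin{proposition}
\label{prop:below}
Suppose that $(1+\xi)(1+\zeta)\le2$. For every $n$, $D$ and $(\bfa,\bfU,\bfV)$ there is exactly one long-run pattern, and almost surely the shares do not converge to anything else. If
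\begin{equation}
\label{eq:as}
\xi+\zeta+\zeta\sqrt{1-\zeta+\xi\zeta}<1,
\end{equation}
then the shares converge to it with probability one.
\end{proposition}

The simulation study of \citet{cai:gol26} uses $\xi=0.1$ and $\zeta=0.5$. The left-hand side of \eqref{eq:as} is then $0.97$, so that the shares have a non-random limit for every draw of the positions and activity effects.

\subsection{Beyond the threshold}

\begin{proposition}
\label{prop:above}
Suppose that $(1+\xi)(1+\zeta)>2$.
\begin{itemize}
\item[(i)] Let $m>\xi/|\Delta|$ and $k\ge1$ be integers, and let $R>1$. For $D=1$ and $n=2k(m+1)+2$ there is a non-empty open set of $(\bfa,\bfU,\bfV)$ on which there are at least $2^k$ long-run patterns. Any two of these $2^k$ patterns differ by a factor greater than $R$ in the sending share of some actor, and in the receiving share of some actor.
\item[(ii)] For $D=4$ and a suitable $n$ there is a non-empty open set of $(\bfa,\bfU,\bfV)$ on which, with probability one, the shares do not converge.
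\end{itemize}
Both statements also hold in every higher dimension.
\end{proposition}

Thus, for any fixed $D\ge1$, the long-run pattern is unique for all numbers of actors, positions and activity effects if and only if $(1+\xi)(1+\zeta)\le2$. With $\xi=\zeta=1/2$, ten actors in one dimension are enough for path dependence. No choice of link functions excludes the behaviour in Proposition~\ref{prop:above}, because Normal positions and Normal residuals give every non-empty open set positive probability.

\subsection{Interpretation of the threshold}
\label{sec:interpretation}

In \eqref{eq:G}, the actors who write to $i$ raise $z_i$ with weight $\xi$, and those to whom $i$ writes lower it with weight $\zeta$. If the two groups coincide, the net weight is $|\xi-\zeta|$, which is always less than the coefficient $1-\xi\zeta$ of $z_i$. If they differ and move in opposite directions, the weights add, and $\xi+\zeta$ exceeds $1-\xi\zeta$ exactly when $\Delta<0$.

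Once the problem has been reduced to \eqref{eq:G}, uniqueness of the solution for $\Delta\ge0$ is a contraction result of the kind proved by \citet{all:ark:li24}. They also show that their criterion is necessary if the weights of the different sums can be chosen freely. That converse does not apply here, where the two arrays of weights are transposes of one another and must be generated by latent positions. Nor does it show that the additional solutions are stable, which is what makes them possible limits of the events.

\section{Positions and the link}

\subsection{Latent popularity alone}
\label{sec:popularity}

If all actors have the same sender position, every excess self-affinity is zero and $\theta_{ij}=\pi_j$ up to a constant. This model tolerates more feedback.

\begin{proposition}
\label{prop:popularity}
Suppose that $\bfu_1=\dots=\bfu_n$. If $\zeta(1+\xi)\le1$, there is exactly one long-run pattern, and almost surely the shares do not converge to anything else. If $\zeta(1+\xi)>1$, there is a model of this form with $n=3$, $D=1$ and at least two long-run patterns.
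\end{proposition}

Between the two curves, path dependence therefore requires preferences that differ between senders. For $\xi=\zeta$ this range runs from $\sqrt2-1$ to $(\sqrt5-1)/2\approx0.62$. The three-actor example need not be extreme. With $\xi=\zeta=0.8$, it is enough that one actor exceeds the other two by 2 in latent popularity and has a suitable activity effect, about 3 below theirs.

\subsection{Long-run effect of the link}
\label{sec:link}

A contrast of the link compares the rates of two actors with the same statistics. Over time the link also changes the statistics. Write $\osc(\bfd)=\max_id_i-\min_id_i$ for the range of a vector.

\begin{proposition}
\label{prop:link}
Suppose that $\Delta>0$. Fix the positions, and let $\bfx$ and $\bfx'$ be the long-run patterns for activity effects $\bfa$ and $\bfa'$. Then
\[
\osc\Big(\log\frac{x'_{i\cdot}}{x_{i\cdot}}\Big)\le\frac{1-\zeta}{\Delta}\,\osc(\bfa'-\bfa),\qquad
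\osc\Big(\log\frac{x'_{\cdot i}}{x_{\cdot i}}\Big)\le\frac{1+\zeta}{\Delta}\,\osc(\bfa'-\bfa).
\]
These are the smallest constants that are valid for all $n$ and all positions, even when $D=1$.
\end{proposition}

Taking $a_i'-a_i=g_\pi(\tilde\pi_i)+g_\rho(\tilde\rho_i)$ compares the process with and without the link. For $\xi=0.1$ and $\zeta=0.5$ the two constants are $1.43$ and $4.29$. Although the link enters only the sending rates, its largest possible effect is on the receiving shares.

\section{Discussion}
\label{sec:discussion}

Two effects that each have diminishing returns can together make a latent space DyNAM path dependent, or prevent it from settling at all. Whether this is possible depends only on $(1+\xi)(1+\zeta)$, a quantity that combines one parameter from each module and is therefore not seen when the modules are examined separately. It is worth computing before a fitted model is used for simulation, since beyond the threshold long replicates with identical parameters need not resemble one another.

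The results have limitations. Where $\Delta\ge0$ but \eqref{eq:as} fails, we have proved that there is only one possible limit and that it has positive probability, but not that this probability is one. The constructions for Proposition~\ref{prop:above} use widely separated positions and activity effects, and do not show how common such behaviour is. We have not treated exponents of one or more, which include the estimate $\zeta=1.53$ that \citet{cai:gol26} obtain from e-mail data. Models with inertia, triadic statistics or fading memory would need a separate analysis.

\newpage
\begin{appendices}

\section{Equilibria and their stability}
\label{app:equilibria}

An equilibrium is \emph{stable} if every eigenvalue of the derivative of $H$, as a map of the simplex, has real part less than one. It is \emph{unstable} if some eigenvalue has real part greater than one. We write
\[
\kappa=\frac{\xi-\zeta}{1-\xi\zeta}\in(-1,1),\qquad\gamma=\max(\xi,\zeta)<1,
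\]
and $C$ for positive constants that may change from line to line. Adding a constant $s$ to every $z_i$ adds $(1-\xi)(1+\zeta)s$ to every $G_i$ and leaves $\bfB$ unchanged.

\begin{lemma}
\label{lem:reduce}
(i) Equation \eqref{eq:y} and $\bfx=\bfy/|\bfy|$ give a bijection between the solutions of $G(\bfz)=\bfa$ and the equilibria. At least one solution exists.

(ii) A number $\mu$ with $\re\mu\ge1$ is an eigenvalue of the derivative of $H$ at an equilibrium if and only if $\mu-\xi\zeta/\mu$ is an eigenvalue of $\bfB$. In particular, the equilibrium is stable if all eigenvalues of $\bfB$ have real part less than $1-\xi\zeta$.
\end{lemma}

\begin{proof}
\textit{Part (i).} Since $F$ is homogeneous of degree $\xi$, the equilibria correspond to the solutions of $F(\bfy)=\bfy$, through $\bfy=|F(\bfx)|^{1/(1-\xi)}\bfx$. This equation is equivalent to two conditions. The first is that $\log y_{ij}-\zeta\log y_{ji}-\theta_{ij}$ depends only on $i$. Calling its value $(1-\zeta^2)z_i$ and solving for the pair $(y_{ij},y_{ji})$ gives \eqref{eq:y}. The second is $\log y_{i\cdot}-\xi\log y_{\cdot i}=a_i$, which under \eqref{eq:y} reads $G_i(\bfz)=a_i$.

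The $i$th entry of $\bfz-\{G(\bfz)-\bfa\}/(1-\xi\zeta)$ differs from $\kappa\max_{j\ne i}z_j$ by a bounded amount. This map therefore sends a large cube into itself, and Brouwer's theorem gives a solution.

\step{Part (ii)} In logarithmic coordinates the derivative of $F$ at $\bfy$ sends an array $(h_{ij})$ to $(\zeta h_{ji}+\sum_kB_{ik}h_{ki})$. It multiplies constant arrays by $\xi$, and modulo constant arrays it is similar to the derivative of $H$. The two derivatives thus have the same eigenvalues with $\re\mu\ge1$.

For an eigenvector with such an eigenvalue, $\mu h_{ij}-\zeta h_{ji}$ depends only on $i$. Writing it as $(\mu^2-\zeta^2)d_i$ gives $h_{ij}=\mu d_i+\zeta d_j$, and an array of this form is non-zero exactly when $\bfd\ne\bfzero$. As the rows of $\bfB$ sum to $\xi-\zeta$, the eigenvalue equation for such an array is
\[
(\mu^2-\zeta^2)\bfd=\mu\bfB\bfd+\zeta(\xi-\zeta)\bfd,
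\quad\text{that is,}\quad\bfB\bfd=(\mu-\xi\zeta/\mu)\bfd .
\]
Finally, $\re(\mu-\xi\zeta/\mu)=(1-\xi\zeta/|\mu|^2)\re\mu\ge1-\xi\zeta$.
\end{proof}

The denominator of $F_{ij}(\bfx)$ is at most $Cx_{\cdot i}^\zeta$, and on the simplex $x_{ji}\le x_{\cdot i}\le1$. Hence
\begin{equation}
\label{eq:lower}
C^{-1}\le|F(\bfx)|\le C,\qquad
H_{ij}(\bfx)\ge C^{-1}e^{\theta_{ij}}x_{\cdot i}^{\xi-\zeta}x_{ji}^\zeta\ge C^{-1}e^{\theta_{ij}}x_{ji}^\gamma,
\end{equation}
uniformly when $\bfa$ is bounded and $\bftheta$ is bounded above.

Our constructions are simpler if some pairs are forbidden. We call $\bftheta$ \emph{admissible} if its entries lie in $[-\infty,\infty)$, each row has a finite entry, and $\theta_{ij}$ is finite exactly when $\theta_{ji}$ is. Then $G$ and $\bfB$ are still defined. A solution of $G(\bfz)=\bfa$ is \emph{regular} if $1-\xi\zeta$ is not an eigenvalue of $\bfB$.

\begin{lemma}
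\label{lem:perturb}
Let $(\bfa^r,\bftheta^r)\to(\bfa,\bftheta)$ entrywise, with $\bftheta^r$ finite and $\bftheta$ admissible. The solutions for $(\bfa^r,\bftheta^r)$ are bounded uniformly in $r$, and accumulate only at solutions for $(\bfa,\bftheta)$ as $r\to\infty$. Every regular solution for $(\bfa,\bftheta)$ is the limit of solutions for $(\bfa^r,\bftheta^r)$. Along convergent sequences of solutions the matrices $\bfB$ converge.
\end{lemma}

\begin{proof}
The maps $G$ and $\bfB$ are smooth in $\bfz$ and in the weights $e^{c_{ij}}$. By continuity and the implicit function theorem, only boundedness needs proof. For each $i$ choose $j$ with $\theta_{ij}$ finite. At an equilibrium, \eqref{eq:lower} gives $x_{ij}\ge C^{-1}x_{ji}^\gamma$ and $x_{ji}\ge C^{-1}x_{ij}^\gamma$, so both shares are bounded away from zero. It also bounds $|\bfy|$ above and below. Therefore $(1-\zeta^2)z_i=\log y_{ij}-\zeta\log y_{ji}-\theta^r_{ij}$ is bounded.
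\end{proof}

To pass from equilibria to events we use three published results.
\begin{itemize}
\item L\'evy's lemma \citep[Theorem~12.15]{wil91}. Where the sum of the conditional probabilities of an adapted sequence of events diverges, the number of occurrences is almost surely asymptotic to that sum.
\item The Kabanov--Liptser--Shiryaev criterion \citep[Chapter~VII, \S6]{shi96}. Two laws that are equivalent up to each finite time are equivalent if, almost surely under both, the squared Hellinger distances between their one-step conditional laws are summable.
\item \citet[Theorem~1]{pem90}. A stochastic approximation with steps of order $1/M$ has probability zero of converging to a zero of its vector field at which the derivative has an eigenvalue with positive real part, provided that near this point the field is $C^2$, the martingale noise is bounded, and the positive part of the noise in every unit direction has conditional mean bounded away from zero.
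\end{itemize}

\begin{lemma}
\label{lem:process}
Almost surely $\liminf x_{ij}(M)>0$ for all $i\ne j$, and if the shares converge their limit is an equilibrium. A stable equilibrium is a long-run pattern, and an unstable one is not.
\end{lemma}

\begin{proof}
Let $Y_{ij}=1+N_{ij}$ and $\underline Y=\min Y_{ij}$. We compare the DyNAM with the \emph{urn} whose next event is $(i,j)$ with probability $H_{ij}(\bfY)$. The DyNAM differs only in having $Y_{\cdot i}-(n-2)$ in place of $Y_{\cdot i}$. The ratios of their transition probabilities are therefore bounded above and below, and equal $1+O(1/\underline Y)$.

By \eqref{eq:lower}, under either law each pair has conditional probability at least $C^{-1}s_M$, where $s_M=\{\underline Y(M)/(M+1)\}^\gamma\le1$. The sum $S_M=\sum_{k<M}s_k$ diverges, so L\'evy's lemma gives $\underline Y(M)\ge C^{-1}S_M$ eventually. For large $M$ it follows that
\[
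S_{M+1}^{1-\gamma}-S_M^{1-\gamma}\ge(1-\gamma)S_{M+1}^{-\gamma}s_M\ge C^{-1}(M+1)^{-\gamma}.
\]
Thus $S_M$, and with it $\underline Y(M)$, is eventually at least $C^{-1}M$. This proves the first claim. It also shows that the squared Hellinger distances are $O(M^{-2})$. The two laws are equivalent, and we may work with the urn.

If the shares converge to $\bfx$, L\'evy's lemma gives $\bfx=H(\bfx)$. The array $\tilde\bfx=\bfY/|\bfY|$ differs from the shares by $O(1/M)$. It is a stochastic approximation with field $H(\tilde\bfx)-\tilde\bfx$, steps $1/|\bfY(M+1)|$ and bounded noise. Near an equilibrium every pair has probability bounded away from zero, so the noise condition holds in every direction tangent to the simplex. Pemantle's theorem excludes the unstable equilibria.

If $\bfx$ is stable, Lyapunov's equation gives a positive definite quadratic form $V_M$ in $\tilde\bfx(M)-\bfx$ and $\epsilon,r>0$ such that, for large $M$,
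\[
\mathrm E(V_{M+1}\mid\text{past})\le(1-\epsilon/M)V_M+C/M^2\quad\text{whenever }V_M\le r.
\]
Every finite sequence of events has positive probability. We can therefore choose a large $M_0$ such that $\sum_{M\ge M_0}C/M^2\le r/4$ and $V_{M_0}\le r/4$ with positive probability. From that time, $V_M+\sum_{k\ge M}C/k^2$, stopped when $V_M>r$, is a non-negative supermartingale. By the maximal inequality it is never stopped with conditional probability at least $1/2$. On this event, almost surely, $V_M$ converges and $\sum V_M/M<\infty$, so that $V_M\to0$.
\end{proof}

\section{Uniqueness and convergence}
\label{app:unique}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
\textit{Uniqueness.} Let $\bfd$ be a real vector with its maximum at $i$ and its minimum at $j\neq i$. Rows $i$ and $j$ of $\bfP$ both give mass at least $\underline P=\min_{k\ne l}P_{kl}>0$ to a third actor, so $|(\bfP\bfd)_i-(\bfP\bfd)_j|\le(1-\underline P)\osc(\bfd)$. Consequently, at every $\bfz$,
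\begin{equation}
\label{eq:criterion}
(\bfB\bfd)_i-(\bfB\bfd)_j\le\omega(\bfz)\osc(\bfd),\qquad\omega(\bfz)<1-\xi\zeta,
\end{equation}
with $\omega=\xi+\zeta(1-\underline P)$. If $\bfd$ is not constant, \eqref{eq:criterion} shows that $G_i(\bfz+s\bfd)-G_j(\bfz+s\bfd)$ is strictly increasing in $s$. A non-zero constant shift also changes $G$. Hence $G$ is injective and there is exactly one equilibrium.

By \eqref{eq:criterion}, the right derivative of $\osc(e^{s\bfB}\bfd)$ is at most $\omega$ times its value, so $\osc(e^{s\bfB}\bfd)\le e^{s\omega}\osc(\bfd)$ for $s\ge0$. Since $\osc$ is a norm modulo constant vectors, the eigenvalues of $\bfB$ on that quotient have real part at most $\omega$. The remaining eigenvalue is $\xi-\zeta<1-\xi\zeta$. The equilibrium is stable by Lemma~\ref{lem:reduce}, and Lemma~\ref{lem:process} gives the first statement.

\step{Convergence} Assume \eqref{eq:as}, work with the urn, and let $\bfy$, $\bfP$ and $\bfQ$ refer to the solution. Place the $M$th event at time $t_M=\sum_{k<M}1/|F(\bfY(k))|$, which is of order $M^{1-\xi}$. L\'evy's lemma gives $Y_{ij}(t)\sim\int_0^tF_{ij}(\bfY(s))\,ds$.

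Let $\tau=\{(1-\xi)t\}^{1/(1-\xi)}$, so that $d\tau=\tau^\xi dt$, and let $X_{ij}=Y_{ij}/(\tau y_{ij})$. By Lemma~\ref{lem:process}, on almost every path $X_{ij}$ is bounded above and away from zero for $\tau\ge1$. Define
\[
I_i=\sum_kQ_{ik}X_{ki},\qquad Z_i=\sum_kP_{ik}X_{ki}^\zeta,\qquad W_i=I_i^\xi/Z_i .
\]
Since $F(\bfy)=\bfy$, we have $F_{ij}(\bfY)=\tau^\xi y_{ij}W_iX_{ji}^\zeta$. With $\langle\cdot\rangle$ denoting the average over $[1,\tau]$,
\begin{equation}
\label{eq:average}
X_{ij}=\langle W_iX_{ji}^\zeta\rangle+o(1),\qquad\sum_jP_{ij}X_{ij}=\langle I_i^\xi\rangle+o(1).
\end{equation}
Define $A_+$ and $A_-$ by
\[
(1-\zeta)A_+=\max_i\limsup\log W_i,\qquad-(1-\zeta)A_-=\min_i\liminf\log W_i,
\]
so that $A_++A_-\ge0$. If $h$ is the largest upper limit of the $\log X_{ij}$, then \eqref{eq:average} gives $h\le(1-\zeta)A_++\zeta h$, or $h\le A_+$. In the same way all lower limits are at least $-A_-$. The definition of $W_i$ now gives
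\[
(1-\zeta)A_+\le\xi A_++\zeta A_- .
\]
For the other direction, Jensen's inequality and both parts of \eqref{eq:average} give
\[
Z_i^{1/\zeta}\le\sum_kP_{ik}X_{ki}
\le e^{(1-\zeta)A_+}\Big\langle\Big(\sum_kP_{ik}X_{ik}\Big)^\zeta\Big\rangle+o(1)
\le e^{(1-\zeta+\xi\zeta)A_+}+o(1),
\]
and therefore
\[
(1-\zeta)A_-\le\xi A_-+\zeta(1-\zeta+\xi\zeta)A_+ .
\]
As $1-\xi-\zeta>0$, the two inequalities imply $(1-\xi-\zeta)^2A_+\le\zeta^2(1-\zeta+\xi\zeta)A_+$. Under \eqref{eq:as} this forces $A_+\le0$, and then $A_-\le0$. Both are zero, so every $X_{ij}$ tends to one.
\end{proof}

The use of upper and lower limits adapts the bootstrap argument of \citet[Lemma~3.5]{cou:hir21}.

\medskip
\begin{proof}[Proof of Proposition~\ref{prop:popularity}]
\textit{The case $\zeta(1+\xi)\le1$.} Here $c_{ij}$ is the sum of a term in $i$ and a term in $j$. Each row $i$ of $\bfQ$ is therefore obtained from one common probability vector by removing actor $i$ and renormalising. Removing a largest value cannot raise an average, and removing a smallest value cannot lower it. So $(\bfQ\bfd)_i\le(\bfQ\bfd)_j$ when $\bfd$ has its maximum at $i$ and its minimum at $j$. Thus \eqref{eq:criterion} holds with $\omega=\zeta(1-\underline P)$, and the uniqueness part of the previous proof applies.

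\step{The case $\zeta(1+\xi)>1$} Take $n=3$, $u_i=1$, $v_1=(1-\zeta^2)t$ and $v_2=v_3=0$, with $t>0$. At $\bfz=(s,0,0)$ we have $P_{21}=\mathrm{logit}^{-1}(t+\zeta s)$ and $Q_{21}=\mathrm{logit}^{-1}(\zeta t+s)$. The function $f(s)=G_1(\bfz)-G_2(\bfz)$ has derivative
\[
f'(s)=1-\xi\zeta-\zeta P_{21}+\xi Q_{21},
\]
with positive limits at both ends of the line. As $t\to\infty$, $f'(-t)\to1-\xi\zeta-\zeta<0$. Fix $t$ such that $f'(-t)<0$ and $e^{-(1+\zeta)t}<1-\xi\zeta$.

A regular value of $f$ close to $f(-t)$ is attained at least three times, and $f'>0$ at the first and last of these points. Let $a_1-a_2$ be this value and $a_3=a_2$. After constant shifts the two points give two solutions of $G(\bfz)=\bfa$. The eigenvalues of $\bfB$ are
\[
\xi-\zeta,\qquad1-\xi\zeta-f'(s),\qquad\zeta(1-P_{21})-\xi(1-Q_{21}),
\]
corresponding to $(1,1,1)$, to $(1,0,0)$ modulo constants, and to $(0,1,-1)$. If $s\le t$ then $P_{21}\ge Q_{21}$, and the third is at most $|\xi-\zeta|$. If $s>t$ it is at most $e^{-(1+\zeta)t}$. All three are less than $1-\xi\zeta$, so both equilibria are long-run patterns.
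\end{proof}

The example in Section~\ref{sec:popularity} has $t=50/9$, for which $f'(-t)=0.36-0.8\tanh(5/9)<0$ and $f(-t)\approx-3.03$.

\section{Many long-run patterns in one dimension}
\label{app:chain}

\begin{proof}[Proof of Proposition~\ref{prop:above}(i)]
\textit{The positions.} Let $p$ exchange the members of the pairs $(1,2),(3,4),\dots,(n-1,n)$, and let $q$ exchange those of $(2,3),\dots,(n-2,n-1)$. Take $t_1=t_n=1$ and positive numbers $t_2,\dots,t_{n-1}$, to be chosen below. Set
\[
b_{ij}=b_{ji}=0\quad(i\text{ odd},\ j\text{ even},\ j>i),\qquad
b_{i,q(i)}=-t_i\quad(1<i<n),
\]
with all other entries $-\infty$. For $L>0$ the array $\theta_{ij}=(1-\zeta^2)Lb_{ij}$ is admissible and has $c_{ij}=L(b_{ij}+\zeta b_{ji})$.

It is a limit of one-dimensional models. For odd $i$ and even $j$, put
\[
u_i=t_ir^i,\quad v_i=r^{i-1}-r^{2n},\qquad u_j=-t_jr^{-j},\quad v_j=r^{2n}-r^{-j-1},
\]
and subtract $|u_l|r^{2n}$ from row $l$ of the matrix of products. Its $(i,j)$ and $(j,i)$ entries become $-t_ir^{i-j-1}$ and $-t_jr^{i-j-1}$, which tend to $b_{ij}$ and $b_{ji}$ as $r\to\infty$. The entries between actors of equal parity tend to $-\infty$. Multiplying the sender positions by $(1-\zeta^2)L$ gives $\bftheta$ in the limit.

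\step{A piecewise linear system} Let $G^L$ be the map \eqref{eq:G} for this $\bftheta$, and define
\[
\hat G_i(\bfz)=(1-\xi\zeta)z_i+\max_j(b_{ij}+\zeta b_{ji}+\zeta z_j)-\xi\max_j(b_{ji}+\zeta b_{ij}+z_j).
\]
If all the maxima at $\bfz$ are attained at unique indices, then as $L\to\infty$ the matrices $\bfP$ and $\bfQ$ at $L\bfz+\bfe$ tend to the zero-one matrices $\hat\bfP$ and $\hat\bfQ$ that select these indices. Moreover,
\[
G^L(L\bfz+\bfe)-L\hat G(\bfz)\to\{(1-\xi\zeta)\bfI-\xi\hat\bfQ+\zeta\hat\bfP\}\bfe .
\]
Both limits are uniform for $\|\bfe\|_\infty\le1$. Call $\bfz$ \emph{matched} if in addition $\hat\bfP=\hat\bfQ$. In that case the map $\bfe\mapsto\bfe-\{G^L(L\bfz+\bfe)-L\hat G(\bfz)\}/(1-\xi\zeta)$ converges, with its derivative, to $\bfe\mapsto\kappa\hat\bfP\bfe$. For large $L$ it is a contraction of the unit cube. So $G^L=L\hat G(\bfz)$ has a solution within distance one of $L\bfz$, at which $\|\bfB\|_\infty<1-\xi\zeta$. We shall find $2^k$ matched points with the same value of $\hat G$.

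For $1<i<n$ define the gap $h_i=z_{q(i)}-z_{p(i)}$. The gaps can be prescribed freely. If they are all positive, $\bfz$ increases along the odd actors and decreases along the even ones, so that $p(i)$ has the largest $z_j$ among the $j$ with $b_{ij}=0$. Then
\begin{equation}
\label{eq:hatG}
\hat G_i(\bfz)=(1-\xi\zeta)z_i-(\xi-\zeta)z_{p(i)}-\Psi_i(h_i),\qquad
\Psi_i(h)=\xi(h-\alpha_i)_+-\zeta(h-\beta_i)_+,
\end{equation}
where $\alpha_i=t_{q(i)}+\zeta t_i$ and $\beta_i=t_{q(i)}+t_i/\zeta$. For $i=1$ and $i=n$ the term $\Psi_i$ is absent and both maxima are at $p(i)$. For the other actors, both maxima are at $p(i)$ if $h_i<\alpha_i$, and both are at $q(i)$ if $h_i>\beta_i$. In between, the first is at $p(i)$ and the second at $q(i)$. Hence $\bfz$ is matched if every gap is positive and lies outside $[\alpha_i,\beta_i]$.

\step{The displacement} Number the pairs of $p$ from $0$ to $k(m+1)$. Call the pairs whose number is a multiple of $m+1$ separators. Between them lie $k$ blocks of $2m$ actors. On one block, let $\bfJ_\eta$ be the symmetric matrix with entries $-(\zeta-\eta)$ at $(i,p(i))$, entries $\xi-\eta$ at $(i,q(i))$ when $q(i)$ is in the block, and zeros elsewhere.

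Choose signs $\sigma_i$ with $\sigma_{p(i)}=-\sigma_i$ and $\sigma_{q(i)}=\sigma_i$. Their Rayleigh quotient for $\bfJ_0$ is $\zeta+\xi-\xi/m$, which exceeds $1-\xi\zeta$ by the choice of $m$. At $\eta=\min(\xi,\zeta)$ we have $\|\bfJ_\eta\|_\infty\le|\xi-\zeta|<1-\xi\zeta$. The largest eigenvalue is continuous in $\eta$, so it equals $1-\xi\zeta$ for some $\eta\in(0,\min(\xi,\zeta))$. Let $\bfdelta$ equal a corresponding eigenvector on each block and zero on the separators. Put $\Gamma_i=\delta_{q(i)}-\delta_{p(i)}$. For an actor in a block the eigenvalue equation reads
\begin{equation}
\label{eq:delta}
(1-\xi\zeta)\delta_i-(\xi-\zeta)\delta_{p(i)}=(\xi-\eta)\Gamma_i .
\end{equation}

\step{The gaps} Since $0<\eta<\zeta$, we can choose a small $\epsilon>0$ and $\epsilon'>0$ with $\xi\epsilon+\zeta\epsilon'=\eta$ and $\epsilon<\zeta^2(1-\epsilon-\epsilon')$. For an actor in a block with $\Gamma_i\ne0$, define $t_i$ by
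\[
\beta_i-\alpha_i=(1/\zeta-\zeta)t_i=(1-\epsilon-\epsilon')|\Gamma_i| .
\]
For every other actor with $1<i<n$, put $h_i=1+|\Gamma_i|$ and $t_i=2h_i/\zeta$. This fixes all the $t_i$, and hence all the $\alpha_i$ and $\beta_i$.

For an actor of the first kind, the numbers $\alpha_i-\epsilon|\Gamma_i|$ and $\beta_i+\epsilon'|\Gamma_i|$ differ by $|\Gamma_i|$. They are positive because $\alpha_i>\zeta t_i>\epsilon|\Gamma_i|$. Choose $h_i$ so that they are $h_i$ and $h_i+\Gamma_i$ in some order. Then
\[
\Psi_i(h_i+\Gamma_i)-\Psi_i(h_i)=\{\xi(1-\epsilon)-\zeta\epsilon'\}\Gamma_i=(\xi-\eta)\Gamma_i .
\]
For an actor of the second kind, both $h_i$ and $h_i+\Gamma_i$ lie in $(0,\alpha_i)$, where $\Psi_i$ vanishes.

Let $\bfz$ have the gaps $h_i$. For a set $S$ of blocks, obtain $\bfz^S$ by adding $\bfdelta$ on the blocks in $S$. The actors $i$, $p(i)$ and $q(i)$ meet at most one block, so the $i$th gap of $\bfz^S$ is $h_i$ or $h_i+\Gamma_i$, and $\bfz^S$ is matched. By \eqref{eq:hatG} and \eqref{eq:delta}, $\hat G_i(\bfz^S)=\hat G_i(\bfz)$ on the blocks. The same holds on the separators, where $\delta_i=\delta_{p(i)}=0$.

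\step{Conclusion} With $\bfa=L\hat G(\bfz)$ and $L$ large we obtain $2^k$ solutions with $\|\bfB\|_\infty<1-\xi\zeta$. The difference $\bfd$ between any two of them has $\osc(\bfd)\to\infty$ as $L\to\infty$, because $\bfdelta$ is non-zero on each block and zero on the separators. Under a displacement $\bfd$, the second term of $\log y_{i\cdot}=z_i+\log\sum_je^{c_{ij}+\zeta z_j}$ changes by an amount between $\zeta\min d_j$ and $\zeta\max d_j$. The change in the log sending shares therefore has range at least $(1-\zeta)\osc(\bfd)$. Since $\log y_{i\cdot}=a_i+\xi\log y_{\cdot i}$, the range for the receiving shares is larger still.

Fix $L$ so that $(1-\zeta)\osc(\bfd)>2\log R$ for every two solutions. By Lemma~\ref{lem:perturb}, the solutions and these strict inequalities persist for all finite parameters sufficiently close to $(\bfa,\bftheta)$. These include an open set of one-dimensional models and, after appending coordinates close to zero, an open set in each higher dimension. Lemmas~\ref{lem:reduce} and~\ref{lem:process} complete the proof.
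\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:link}]
\textit{The bounds.} By Lemma~\ref{lem:reduce} and the proof of Proposition~\ref{prop:below}, $G$ is a bijection with invertible derivative. Moving $\bfz$ in direction $\bfd$ moves $\bfa=G(\bfz)$ in direction $\bfe=(1-\xi\zeta)\bfd-\bfB\bfd$. Stochastic matrices do not increase the range, so $\osc(\bfe)\ge\Delta\osc(\bfd)$. The derivatives of $(\log y_{\cdot i})$ and $(\log y_{i\cdot})$ are
\[
(\zeta\bfI+\bfQ)\bfd\qquad\text{and}\qquad(\bfI+\zeta\bfP)\bfd=\bfe+\xi(\zeta\bfI+\bfQ)\bfd .
\]
Their ranges are at most $\osc(\bfe)$ times $(1+\zeta)/\Delta$ and $1+\xi(1+\zeta)/\Delta=(1-\zeta)/\Delta$, respectively. Integrating along the segment from $\bfa$ to $\bfa'$ gives the bounds.

\step{Sharpness} Use the positions of the previous proof with $n$ even and all $t_i=1$. Take $\bfz$ with every gap in $(\alpha_i,\beta_i)$, and in each one-dimensional model choose $\bfa$ so that $L\bfz$ is the solution. As $r\to\infty$ and then $L\to\infty$, row $i$ of $\bfP$ concentrates on $p(i)$. Row $i$ of $\bfQ$ concentrates on $q(i)$, or on $p(i)$ if $i\in\{1,n\}$. For $d_i=\sigma_i\min(i,n+1-i)$ the limits satisfy $\|\bfP\bfd+\bfd\|_\infty\le1$ and $\|\bfQ\bfd-\bfd\|_\infty\le3$. Up to errors bounded uniformly in $n$, we then have $\bfe=\Delta\bfd$, and the two derivatives above equal $(1+\zeta)\bfd$ and $(1-\zeta)\bfd$. Since $\osc(\bfd)\to\infty$ with $n$, both constants are approached.
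\end{proof}

\section{Shares that never converge}
\label{app:ring}

\begin{proof}[Proof of Proposition~\ref{prop:above}(ii)]
Since $\Delta<0$, we can fix $b>0$ with $\nu_0=(\xi+\zeta)\tanh b>1-\xi\zeta$. The equation $\mu-\xi\zeta/\mu=\nu$ has a real root $\mu>1$ when $\nu=\nu_0$, and hence a root with $\re\mu>1$ for all complex $\nu$ near $\nu_0$. As $m\to\infty$, the root of smallest positive argument of
\begin{equation}
\label{eq:roots}
\nu^m=-\xi\zeta(\xi+\zeta)^{m-2}(\tanh b)^m
\end{equation}
tends to $\nu_0$. Fix an odd $m\ge5$ for which this root gives $\re\mu>1$.

\step{The positions} There are $n=2m$ actors $(k,s)$, with a layer $k$ taken modulo $m$ and a sign $s=\pm1$. Put
\[
c_{(k,s),(l,s')}=\Lambda_{kl}+b_{kl}ss'\quad\text{if }l=k\pm1,
\]
and $-\infty$ otherwise. For $L>0$ consider the $2m$ equations
\[
\Lambda_{k,k-1}-\Lambda_{k,k+1}=\zeta L,\qquad\Lambda_{k-1,k}-\Lambda_{k+1,k}=L .
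\]
They lead from $\Lambda_{k,k+1}$ to $\Lambda_{k,k-1}$ and then to $\Lambda_{k-2,k-1}$. As $m$ is odd, they join the $2m$ unknowns in a single cycle. We impose all but one of them, omitting the first equation at $k=0$ if $\xi\ge\zeta$ (case A), and the second at $k=0$ if $\xi<\zeta$ (case B). The omitted difference is then a negative multiple of $L$.

Let $\epsilon_2=-1$ and $\epsilon_k=1$ for $k\ne2$. Set $b_{k-1,k}=\epsilon_kb$ and $b_{k,k-1}=-\epsilon_kb$, except that $b_{01}=0$ in case A and $b_{10}=0$ in case B.

Between adjacent layers, $\theta_{ij}=c_{ij}-\zeta c_{ji}$ has the form $\Lambda'_{kl}+b'_{kl}ss'$, and elsewhere $\theta_{ij}=-\infty$. This admissible array is a limit of four-dimensional models. To see this, let $\bfe_0,\bfe_2,\bfe_4,\dots$ be the successive vertices of a regular $m$-gon centred at the origin. The adjacent vertices $\bfe_{k-1}$ and $\bfe_{k+1}$ are linearly independent, so there are $\bff_k$ and $\bff'_k$ with $\bff_k^\top\bfe_l=\Lambda'_{kl}$ and $\bff_k'^\top\bfe_l=b'_{kl}$ for $l=k\pm1$. Take
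\[
\bfv_{(k,s)}=(\bfe_k,\ s\bfe_k),\qquad\bfu_{(k,s)}=\big(\bff_k+r(\bfe_{k-1}+\bfe_{k+1}),\ s\bff'_k\big).
\]
The product $(\bfe_{k-1}+\bfe_{k+1})^\top\bfe_l$ is largest exactly at $l=k\pm1$. Subtracting $r$ times this maximum from each row and letting $r\to\infty$ gives $\bftheta$.

Choose $\bfa=G(\bfzero)$ for the admissible array. With $\bfP^0$ and $\bfQ^0$ evaluated at $\bfzero$, the equation $G(\bfz)=\bfa$ becomes
\begin{equation}
\label{eq:ring}
(1-\xi\zeta)z_i=\xi\log\sum_jQ^0_{ij}e^{z_j}-\log\sum_jP^0_{ij}e^{\zeta z_j}.
\end{equation}
We show that all its solutions tend to $\bfzero$ as $L\to\infty$.

\step{The solutions are bounded} Suppose instead that $K=\|\bfz\|_\infty\to\infty$ along a sequence of solutions with $L\to\infty$. In each of $\bfP^0$ and $\bfQ^0$, the rows of the two actors of a layer agree within a factor $e^{4b}$, so $z_{(k,1)}-z_{(k,-1)}$ is bounded. Along a subsequence, $z_{(k,s)}/K\to\bar z_k$ with $\max|\bar z_k|=1$, and $L/K\to\eta\in[0,\infty]$. Put
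\[
w_k=\max(\bar z_{k-1},\ \bar z_{k+1}-\eta),\qquad w'=\max(\bar z_1,\ \bar z_{-1}-\eta'),
\]
where $\eta'$ is the positive multiple of $\eta$ determined by the omitted difference. Dividing \eqref{eq:ring} by $K$ gives
\begin{equation}
\label{eq:scaled}
\bar z_k=\kappa w_k\quad(k\ne0),\qquad
(1-\xi\zeta)\bar z_0=\begin{cases}\xi w_0-\zeta w'&\text{in case A,}\\ \xi w'-\zeta w_0&\text{in case B.}\end{cases}
\end{equation}
Since $|w_k|\le1$ and $|\kappa|<1$, we have $\bar z_0=\pm1$. The difference $w'-w_0$ is a non-negative multiple of $\bar z_1-\bar z_{-1}=\kappa(w_1-w_{-1})$. As $\kappa\ge0$ in case A and $\kappa<0$ in case B, in both cases
\[
\bar z_0=\kappa w_0-A(w_1-w_{-1})\quad\text{for some }A\ge0 .
\]

If $\bar z_0=1$, then $w_1=1\ge w_{-1}$, which gives the contradiction $1\le|\kappa|$.

If $\bar z_0=-1$, the equations for $k=1,\dots,m-1$ define a contraction and have only one solution. We claim that it is
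\[
\bar z_k=\kappa^k\omega,\qquad\omega=\max\{-1,\ -\eta/(1-\kappa^2)\}.
\]
Indeed, for this vector $w_1=\max(-1,\kappa^2\omega-\eta)=\omega$. For $2\le k\le m-2$ we have $|\bar z_{k-1}-\bar z_{k+1}|\le(1-\kappa^2)|\omega|\le\eta$, so $w_k=\bar z_{k-1}$. The same equality holds for $k=m-1$ because $\bar z_0=-1$. Now $w_{-1}=\kappa^{m-2}\omega\ge\omega=w_1$, which gives the contradiction $-1\ge-|\kappa|$.

Thus \eqref{eq:scaled} has no solution of norm one, and the solutions of \eqref{eq:ring} are bounded. Taking $\eta=\eta'=\infty$, we have also shown that the linear version of \eqref{eq:scaled} has only the zero solution.

\step{The limiting system} As $L\to\infty$, rows $(k,s)$ of $\bfQ^0$ and $\bfP^0$ concentrate on layer $k-1$, with weights proportional to $e^{\epsilon_kbss'}$ and $e^{-\epsilon_kbss'}$ respectively. There are two exceptions. In case A the rows of $\bfP^0$ in layer 0 become uniform on layer 1, and the rows of $\bfQ^0$ in layer 1 become uniform on layer 0. In case B the two matrices exchange these roles.

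For a solution of the limit of \eqref{eq:ring}, the differences $d_k=z_{(k,1)}-z_{(k,-1)}$ satisfy
\[
(1-\xi\zeta)d_k=\epsilon_k\{\xi\psi(d_{k-1})+\psi(\zeta d_{k-1})\},\qquad
\psi(d)=\log\frac{\cosh(d/2+b)}{\cosh(d/2-b)},
\]
with one of the two terms absent at $k=0$ and the other at $k=1$. The function $\psi$ has the sign of its argument, so $d_k$ has the sign of $\epsilon_kd_{k-1}$. Going once round the ring reverses the sign, and hence every $d_k$ is zero. The common values in the layers then solve the linear version of \eqref{eq:scaled}, and are zero as well. All solutions of \eqref{eq:ring} therefore tend to $\bfzero$, and their matrices $\bfB$ tend to $\bfB^\infty=\lim(\xi\bfQ^0-\zeta\bfP^0)$.

\step{Instability} The matrix $\bfB^\infty$ preserves the vectors that are even in $s$ and those that are odd in $s$. On the even vectors it does not have the eigenvalue $1-\xi\zeta$, again by the linear version of \eqref{eq:scaled}. On the odd vectors it is a cyclic shift with weights $\epsilon_k(\xi+\zeta)\tanh b$, except for the weights $\xi\tanh b$ and $\zeta\tanh b$ in the two exceptional layers. Its eigenvalues there are the roots of \eqref{eq:roots}. None is a positive real number, and one equals $\mu-\xi\zeta/\mu$ with $\re\mu>1$.

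For a large fixed $L$, every solution is therefore regular, and its matrix $\bfB$ has an eigenvalue of this form. By Lemma~\ref{lem:perturb} the same holds for all finite parameters sufficiently close to $(\bfa,\bftheta)$, which include an open set of models in each dimension $D\ge4$. In each such model the solutions are isolated and form a compact set, so there are finitely many equilibria. All are unstable by Lemma~\ref{lem:reduce}. By Lemma~\ref{lem:process}, the shares converge with probability zero.
\end{proof}

A ring of amplifying units with an overall reversal of sign is a classical way to build an oscillator; see, for example, \citet{elo:lei00}. The work above lies in realising such a ring with latent positions and in excluding every other equilibrium.

\end{appendices}

\end{document}
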